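# An Exact Graphical Criterion for Robust Equilibrium Existence in Causal Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal queries about a game are evaluated in its equilibria, but a game with forgetful agents may have no equilibrium in behavioural policies. Hammond et al. proved that a multi-agent influence diagram (MAID) with *sufficient recall* has a subgame perfect equilibrium. We strengthen this result by answering three questions:

i) How far can sufficient recall be weakened?

ii) Which graphs guarantee an equilibrium under every perturbation of the agents' choices?

iii) Is the resulting condition also optimal for unperturbed games?

For i), we introduce *adequate recall*, a strictly weaker condition that can be tested in polynomial time. It guarantees a behavioural equilibrium that is both subgame perfect and trembling hand perfect. For ii), we prove that a graph has adequate recall if and only if every perturbed game on it has a Nash equilibrium. For iii), we show that no weaker condition on the relevance graph guarantees even a Nash equilibrium, and that the criterion is exact for unperturbed games with private types or noisy execution. We also give an exact analogue for pure equilibria.

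## Notation

| Symbol | Object |
|---|---|
| $\mathbf{Pa}_V$, $\mathbf{Fa}_V$ | Parents of $V$, and $\mathbf{Pa}_V\cup\{V\}$ |
| $\mathbf U_D$ | Utility variables of the owner of $D$ that descend from $D$ |
| $\mathrm{Rel}(D)$ | Variables whose mechanisms are $s$-relevant to $D$ |
| $E\rightsquigarrow D$ | Relevance edge, $E\in\mathrm{Rel}(D)$ |
| $\mathbf B$, $\mathbf R_{\mathbf B}$ | A block and its scope |
| $EU^i$ | Expected utility of agent $i$ |

## 1 Introduction

The causal games of Hammond et al. [5] extend the MAIDs of Koller and Milch [7] to interventions and counterfactuals. A query in such a model has one answer for each rational outcome. If rationality means equilibrium play, then equilibria must exist, both in the original game and in the game that an intervention creates.

Existence can fail when an agent is forgetful, or is a team whose members cannot communicate [16]. The central existence result of [5], its Proposition 8, gives a subgame perfect equilibrium whenever no agent's own decisions form a cycle of strategic relevance. Any such cycle voids this guarantee, however little it concerns the other agents. In this paper we identify the cycles that do harm.

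### 1.1 Contributions

i) How far can sufficient recall be weakened?

- We group each agent's decisions into *blocks*, and require only that blocks lying on a feedback loop between agents be single decisions (Section 3).
- This suffices for subgame perfect and trembling hand perfect equilibria. Subgame perfect equilibria continue to exist under arbitrary closed convex restrictions on the choice in each decision context (Theorem 1).

ii) Which graphs guarantee an equilibrium under every perturbation?

- On *every* graph that violates the criterion, we construct a perturbed game with no Nash equilibrium (Theorem 1).
- We obtain the corresponding characterisation for pure equilibria (Theorem 2).

iii) Is the condition optimal for unperturbed games?

- It is exact for graphs with private types or noisy execution (Corollary 1).
- It is the weakest possible condition on the relevance graph (Corollary 2).

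Proofs are collected in Appendix A. Appendix B shows that the criterion is not necessary for unperturbed games on arbitrary graphs.

### 1.2 Related Work

Koller and Milch [7] introduced the relevance graph and solved its strongly connected components in sequence. Sufficient recall is due to [11], and equilibrium refinements for MAIDs to [4, 5]. The closest later work is that of Fox et al. [3]. Their Proposition 3 gives behavioural equilibria under sufficient recall, and pure equilibria under *sufficient information*, meaning that the whole relevance graph is acyclic. For other games they turn to mixed and correlated policies. We weaken both hypotheses and prove converses.

For one agent, Parmentier et al. [13] characterise soluble diagrams by a convexity property. Equilibrium existence needs less, since a lone agent always has an optimal policy. For extensive form games, Čermák et al. [2] and Tewolde et al. [15] study existence when the payoffs are given, whereas we quantify over them.

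Our soundness proof adapts the local optimisation of Lauritzen and Nilsson [9] from decisions to blocks. It conditions on shared observations, as in the common information approach [12]. The game behind our completeness proof combines Wichardt's coordination obstacle [16] with cyclic matching pennies [6]. Most of the work lies in realising that game on an arbitrary graph.

## 2 Background

### 2.1 Multi-Agent Influence Diagrams

**Definition 1** ([7]). A **MAID graph** $\mathcal G$ is a finite DAG of chance, decision and utility variables. Each decision and utility variable has an owner, and utility variables have no children. A **MAID** on $\mathcal G$ gives every variable a finite domain, real-valued for utilities, and every non-decision variable a conditional probability distribution (CPD).

A behavioural policy profile $\pi$ supplies a CPD $\pi_D$, called a decision rule, for each decision $D$. Its **rows** are the distributions $\pi_D(\cdot\mid c)$ for contexts $c\in\mathrm{dom}(\mathbf{Pa}_D)$. The CPD of any variable is its **mechanism**. Agent $i$ maximises $EU^i$, the expected sum of their utility variables. Causal games are MAIDs, so all our results apply to them.

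### 2.2 Relevance

**Definition 2** ([5, 7]). We write $V\in\mathrm{Rel}(D)$ if a new parent $M_V$ of $V$ would be d-connected to $\mathbf U_D$ given $\mathbf{Fa}_D$. The **relevance graph** has the decisions as vertices, labelled by their owners, and an edge $E\rightsquigarrow D$ whenever $E\in\mathrm{Rel}(D)$. The graph $\mathcal G$ has **sufficient recall** if each agent's decisions induce an acyclic subgraph.

Let $\mathbf A_D$ consist of $\mathbf U_D$ and its ancestors. The *moral graph* on $\mathbf A_D$ joins two variables when both lie in $\mathbf{Fa}_V$ for some $V\in\mathbf A_D$. Let $\mathbf C_D$ be the set of vertices connected to $\mathbf U_D$ in this graph after $\mathbf{Fa}_D$ is deleted. The moralisation criterion for d-separation [8] gives

$$V\in\mathrm{Rel}(D)\iff V\in\mathbf A_D\ \text{ and }\ \mathbf{Fa}_V\cap\mathbf C_D\neq\varnothing. \tag{1}$$

In particular $D\notin\mathrm{Rel}(D)$, and the following hold.

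- **(R1)** If $V\in\mathrm{Rel}(D)\cup\{D\}$, then $\mathbf{Fa}_V\subseteq\mathbf C_D\cup\mathbf{Fa}_D$.
- **(R2)** $\mathbf C_D\subseteq\mathrm{Rel}(D)$, and $\mathbf C_D$ contains every variable with a directed path to $\mathbf U_D$ that avoids $\mathbf{Fa}_D$.

We also use Meek's theorem [10, Theorem 7] in the following form. Every DAG has a strictly positive parameterisation with binary variables whose conditional independencies are exactly its d-separations.

### 2.3 Solution Concepts

**Definition 3.** A **restricted MAID** confines each row $\pi_D(\cdot\mid c)$ to its own non-empty compact convex set. Rules that obey these constraints are **admissible**, and they are **extreme** if every row is an extreme point of its set. A **perturbed MAID** [5] is the special case with constraints $\pi_D(d\mid c)\ge\epsilon_D(d\mid c)$, where $\epsilon_D(d\mid c)\in(0,1)$ and $\sum_d\epsilon_D(d\mid c)\le1$.

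Restrictions model pre-policy interventions that ban actions, fix a rule or impose a lottery. An ordinary MAID is the case in which every set is the full simplex, and its extreme rules are the pure ones.

A **Nash equilibrium (NE)** is an admissible profile at which no agent gains by an admissible change to any number of their rules. A **trembling hand perfect equilibrium (THPE)** is a limit of NEs of perturbed MAIDs whose lower bounds tend to zero [5, 14].

An **$s$-subgame** is given by a set $\mathbf V'$ of variables and a value for each variable outside it. The set must contain $\mathrm{Rel}(D)$ for each of its decisions $D$, and every directed path between its members. The outside values are substituted into the mechanisms of $\mathbf V'$, as spelled out in [4, Definition 11]. A **subgame perfect equilibrium (SPE)** induces an NE in every feasible $s$-subgame [5]. Our profiles will do so in all $s$-subgames, so feasibility plays no role. Every SPE and every THPE is an NE.

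## 3 Blocks and Adequate Recall

**Example 1** (Product Standards). *A firm chooses a standard $S$. Its two plants observe $S$ and make choices $A$ and $B$, without seeing each other's. A rival chooses its own standard $C$ and observes nothing. The firm's profit $U^1$ has parents $S,A,B,C$. The rival's profit $U^2$ has parents $S,C$.*

Here $A$ and $B$ are relevant to each other and to $S$. Also $S\rightsquigarrow C$, and $C$ is relevant to all three of the firm's decisions. The firm therefore lacks sufficient recall. The relevance graph is strongly connected, so solving it component by component does not help.

### 3.1 Blocks

**Definition 4.** A **block** is a maximal strongly connected component of the relevance graph restricted to one agent's decisions. The **scope** of a block $\mathbf B$ is $\mathbf R_{\mathbf B}=\mathbf B\cup\bigcup_{D\in\mathbf B}\mathrm{Rel}(D)$. Two decisions are **partners** if they have the same owner and each is relevant to the other.

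**Lemma 1.** *Let $D$ and $E$ have the same owner, with $E\in\mathrm{Rel}(D)$ and $D\notin\mathrm{Rel}(E)$. Then $D$ is an ancestor of $E$, and $\mathrm{Rel}(E)\subseteq\mathrm{Rel}(D)$.*

Let $\mathcal P(\mathbf B)$ be the set of other blocks of the same agent from which $\mathbf B$ can be reached by relevance edges among that agent's decisions.

**Lemma 2.** *Any two members of a block are joined by a chain of partners. If $\mathbf B'\in\mathcal P(\mathbf B)$, then $\mathbf R_{\mathbf B'}\subseteq\mathbf R_{\mathbf B}\setminus\mathbf B$.*

### 3.2 The Block Graph

**Definition 5.** The **block graph** has the blocks as vertices. It has an edge $\mathbf B'\to\mathbf B$ when the two blocks have *different owners* and some member of $\mathbf B'$ is relevant to some member of $\mathbf B$. We say that $\mathcal G$ has **adequate recall** if every block on a directed cycle of the block graph is a singleton.

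Edges between blocks of one agent are omitted deliberately. An agent needs to know the value of their own optimal continuation, but not which optimal continuation will be used.

By (1), adequate recall can be tested in polynomial time. Sufficient recall says that all blocks are singletons, so it implies adequate recall. The converse fails in Example 1, whose block graph is
$$\{S\}\rightleftarrows\{C\}\to\{A,B\}.$$
Adding an edge $A\to U^2$ to that example would destroy adequate recall.

## 4 Existence of Equilibria

**Theorem 1.** *For every MAID graph $\mathcal G$, the following are equivalent.*

*(a) $\mathcal G$ has adequate recall.*

*(b) Every restricted MAID on $\mathcal G$ has an SPE in behavioural policies.*

*(c) Every perturbed MAID on $\mathcal G$ has an NE in behavioural policies.*

*When they hold, every MAID on $\mathcal G$ has a behavioural profile that is both an SPE and a THPE.*

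### 4.1 Soundness

We first give each block an objective that depends only on its scope. Let $\mathbf O_{\mathbf B}=\bigcap_{D\in\mathbf B}\mathbf{Pa}_D$ be the observations that its members share.

**Lemma 3.** *For a block $\mathbf B$ of agent $i$,*
$$EU^i=h+\sum_{o\in\mathrm{dom}(\mathbf O_{\mathbf B})}w(o)F_{\mathbf B}(o),$$
*where all terms are polynomials in the mechanisms, and:*

- *$h$ does not depend on $\pi_{\mathbf B}$;*
- *$w(o)\geq0$ depends only on mechanisms outside $\mathbf R_{\mathbf B}$, and is positive if these are uniform or if $o$ has positive probability;*
- *$F_{\mathbf B}(o)$ depends only on mechanisms in $\mathbf R_{\mathbf B}$, is affine in each of them, and uses only those rows of $\pi_{\mathbf B}$ whose contexts agree with $o$.*

Call $\pi$ **locally optimal at $\mathbf B$** if $\pi_{\mathbf B}$ maximises $\Phi_{\mathbf B}=\sum_oF_{\mathbf B}(o)$ among admissible rules. Different values of $o$ use disjoint rows, so this amounts to maximising every $F_{\mathbf B}(o)$. Such a $\pi_{\mathbf B}$ maximises $EU^i$ whatever the mechanisms outside $\mathbf R_{\mathbf B}$ are. When those mechanisms are uniform, $\Phi_{\mathbf B}$ and $EU^i$ have the same maximisers.

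**Lemma 4.** *Let $\mathcal L$ be a set of blocks of agent $i$ that contains $\mathcal P(\mathbf B)$ whenever it contains $\mathbf B$. Let $\pi$ be locally optimal at every block of $\mathcal L$. Then $\pi_{\mathcal L}$ maximises $EU^i$ over all admissible rules for $\mathcal L$. This remains true after any change to mechanisms outside $\bigcup_{\mathbf B\in\mathcal L}\mathbf R_{\mathbf B}$.*

**Proposition 1.** *A restricted MAID with adequate recall has a profile that is locally optimal at every block, and every such profile is an SPE. If the block graph is acyclic, the profile can be chosen extreme.*

### 4.2 Completeness

Call a relevance edge a **link** if it joins partners or joins decisions with different owners. In the latter case it is a **cross link**. A **bad cycle** is a simple directed cycle of links that contains a cross link and a decision that has a partner. If adequate recall fails, a bad cycle exists: take a cycle of the block graph through a non-singleton block, and traverse each block along a chain of partners.

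Take a shortest bad cycle $D_1\rightsquigarrow\cdots\rightsquigarrow D_\ell\rightsquigarrow D_1$. Walking backwards from a decision with a partner until we meet a cross link, we can number it so that $D_1$ has a partner and $D_\ell\rightsquigarrow D_1$ is a cross link. Let $D_1,\dots,D_m$ be the longest initial run with one owner, so $m<\ell$.

The **owner** of a link is the owner of its head. Given a topological ordering of $\mathcal G$, the **top** of a link is its later endpoint. A link of a cycle is **unpaired** if no other link of that cycle has both the same owner and the same top.

**Lemma 5.** *A shortest bad cycle has the following properties.*

*(i) There is no link $D_k\rightsquigarrow D_j$ with $1\le k<j-1$.*

*(ii) The only link from $\{D_{m+1},\dots,D_\ell\}$ to $\{D_1,\dots,D_m\}$ is $D_\ell\rightsquigarrow D_1$. In particular, if $m=1$ then no partner of $D_1$ is on the cycle.*

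*(iii) Under some topological ordering, the cycle has an unpaired link.*

We next give each decision on the cycle one real parameter to control.

**Definition 6.** A **reporting model** on $\mathcal G$ recursively gives each non-utility variable the domain
$$\mathrm{dom}(V)=\{0,1,\bar0,\bar1\}\cup\{\langle c\rangle:c\in\mathrm{dom}(\mathbf{Pa}_V)\}.$$
It has parameters $q_V,p_V(c)\in(0,1)$. In context $c$, the variable $V$ **reports** $\langle c\rangle$ with probability $q_V$. Otherwise it draws a bit, equal to $1$ with probability $p_V(c)$, and bars it with probability $\frac12$. These CPDs, denoted $P_0$, are assigned to decisions as well as to chance variables.

Let $\mathbf Z$ be a set of decisions, and let $\mathbf 0$ denote the context in which all parents equal $0$. For $t\in\mathbb R^{\mathbf Z}$, obtain $P_t$ from $P_0$ by moving probability $t_D$ from action $0$ to action $1$ in context $\mathbf 0$, for each $D\in\mathbf Z$. Given utility functions, a **box game** lets the owner of each $D\in\mathbf Z$ choose $t_D\in[-r_D,r_D]$, where $0<r_D<\min_{d\in\{0,1\}}P_0(D=d\mid\mathbf 0)$.

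Write $\partial_D=\partial/\partial t_D$, and put $J(E,D)=\partial_E\partial_DEU^i(0)$, where $i$ owns $D$.

**Lemma 6.** *Consider a simple cycle of links that has an unpaired link under some topological ordering. Optionally, attach a link $D_0\rightsquigarrow D_1$, where $D_1$ is on the cycle and $D_0$ is a partner outside it. Let $\mathbf Z$ be the resulting set of decisions. There are a reporting model and utility functions on $\mathcal G$ such that, for $D,E\in\mathbf Z$:*

*(a) $\partial_DEU^i(0)=0$ if $i$ owns $D$;*

*(b) $J(E,D)=0$ unless $E\rightsquigarrow D$ is a link;*

*(c) $J$ is non-zero on all the chosen links, and its product around the cycle is negative.*

Apply Lemma 6 to the shortest bad cycle, attaching a partner $D_0$ of $D_1$ exactly when $m=1$.

**Lemma 7.** *For suitable radii, the resulting box game has no NE.*

**Lemma 8.** *Suppose that $\mathbf U_D\ne\varnothing$ for all $D\in\mathbf Z$. If a box game on $\mathcal G$ has no NE, then some perturbed MAID on $\mathcal G$ has no NE. If it has no NE at a vertex of the box, then some perturbed MAID on $\mathcal G$ has no extreme NE.*

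### 4.3 Pure Equilibria

The same tools improve on sufficient information [3], which implies that the block graph is acyclic. The converse implication fails for any single agent without sufficient recall.

**Theorem 2.** *For every MAID graph $\mathcal G$, the following are equivalent.*

*(a) The block graph is acyclic.*

*(b) Every restricted MAID on $\mathcal G$ has an extreme SPE.*

*(c) Every perturbed MAID on $\mathcal G$ has an extreme NE.*

*In particular, every MAID with an acyclic block graph has a pure SPE.*

## 5 Unperturbed Games

Many graphs have enough chance variables to simulate any perturbation.

**Definition 7.** A decision $D$ has **noisy execution** if its only child is a chance variable whose parents include $\mathbf{Pa}_D$. It has a **private type** if both of the following hold:

- $D$ has a parentless chance parent $T_D$ whose other children are all utility variables;
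- some utility variable of its owner has all of $\mathbf{Fa}_D$ among its parents.

**Corollary 1.** *Suppose that each decision of $\mathcal G$ has noisy execution or a private type. Then every MAID on $\mathcal G$ has a behavioural NE if and only if $\mathcal G$ has adequate recall. The same holds with SPE or THPE in place of NE.*

**Corollary 2.** *If $\mathcal G$ lacks adequate recall, then some ordinary MAID with the same labelled relevance graph has no behavioural NE.*

Sufficient recall and adequate recall are both properties of the labelled relevance graph. By Corollary 2, every such property that guarantees an NE, an SPE or a THPE implies adequate recall.

## 6 Discussion

### 6.1 Advantages and Disadvantages of the Criterion

A single test on the graph decides whether equilibria are guaranteed under all the interventions of Definition 3. The guarantee uses no shared randomness between an agent's decisions, which matters when the agent is a team.

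The converse has two limitations. The perturbations that we construct are not small, since they fix most rows completely. Also, outside the class in Corollary 1, a graph can lack adequate recall although every unperturbed game on it has an NE (Appendix B).

### 6.2 Future Work

We have not characterised existence for unperturbed games on all graphs, or existence under arbitrarily small perturbations. Corollary 2 and Appendix B together show that a solution to the first problem must use more than the relevance graph.

## A Proofs

### Section 3

**Proof of Lemma 1.** Since $E\in\mathbf A_D$, it is an ancestor of some $U\in\mathbf U_D$. The owners agree, so $U\in\mathbf U_E$. A directed path from $D$ to $U$ must meet $\mathbf{Fa}_E$, since otherwise (R2) gives $D\in\mathrm{Rel}(E)$. Thus $D$ is an ancestor of $E$, and so $\mathbf U_E\subseteq\mathbf U_D$ and $\mathbf A_E\subseteq\mathbf A_D$.

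As $D\in\mathbf A_E\setminus\mathrm{Rel}(E)$, (1) shows that $\mathbf C_E$ avoids $\mathbf{Fa}_D$. Every vertex of $\mathbf C_E$ is connected to $\mathbf U_E$ within $\mathbf C_E$, and the moral graph on $\mathbf A_E$ is a subgraph of that on $\mathbf A_D$. Hence $\mathbf C_E\subseteq\mathbf C_D$, and (1) gives the inclusion. ∎

**Proof of Lemma 2.** Call the connected components of the partner relation *clusters*. Suppose that $E\rightsquigarrow D$, where $E$ and $D$ lie in different clusters of one agent. By Lemma 1, $D$ is an ancestor of $E$ and $\mathrm{Rel}(E)\subseteq\mathrm{Rel}(D)$. Every partner of $E$ is therefore relevant to $D$ as well. By induction, each $E'$ in the cluster of $E$ descends from $D$ and satisfies
$$\{E'\}\cup\mathrm{Rel}(E')\subseteq\mathrm{Rel}(D).$$

On a directed cycle of one agent's clusters, every decision would then have an ancestor in the next cluster, which is impossible in a DAG. So the clusters are exactly the blocks. Applying the displayed inclusion along a path of blocks gives $\mathbf R_{\mathbf B'}\subseteq\mathbf R_{\mathbf B}$. If $\mathbf R_{\mathbf B'}$ met $\mathbf B$, the two blocks would be mutually reachable, and hence equal. ∎

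### Section 4.1

**Proof of Lemma 3.** Let $\mathbf U_{\mathbf B}$, $\mathbf A_{\mathbf B}$ and $\mathbf C_{\mathbf B}$ be the unions of the corresponding sets over $D\in\mathbf B$. If $\mathbf U_{\mathbf B}=\varnothing$, take $F_{\mathbf B}=0$ and $w=1$. Otherwise every $\mathbf U_D$ with $D\in\mathbf B$ is non-empty, and $\mathbf R_{\mathbf B}\subseteq\mathbf A_{\mathbf B}$. Put $\mathbf S=\bigcup_{V\in\mathbf R_{\mathbf B}}\mathbf{Fa}_V$. We claim that
$$\mathbf S\setminus(\mathbf B\cup\mathbf C_{\mathbf B})\subseteq\mathbf O_{\mathbf B}.\tag{2}$$
By (R1), a variable in the left-hand side is a parent of some $D\in\mathbf B$. If $D\rightsquigarrow D'$ with $D'\in\mathbf B$, then (R1) makes it a parent of $D'$ too. Strong connectivity gives (2).

Now let $V\in\mathbf A_{\mathbf B}\setminus\mathbf R_{\mathbf B}$, and follow a directed path from $V$ to $\mathbf U_{\mathbf B}\subseteq\mathbf R_{\mathbf B}$. By (2), the vertex just before the path first enters $\mathbf R_{\mathbf B}$ lies in $\mathbf O_{\mathbf B}$. So $V$ is an ancestor of every $D\in\mathbf B$. It follows that $\mathbf{Fa}_V$ avoids $\mathbf B$, and by (1) it avoids every $\mathbf C_D$ with $D\in\mathbf B$. Using (2) again,
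$$\mathbf{Fa}_V\cap\mathbf S\subseteq\mathbf O_{\mathbf B}.\tag{3}$$

With $\mathbf O_{\mathbf B}$ fixed at $o$, define
$$F_{\mathbf B}(o)=\sum_{\mathbf S\setminus\mathbf O_{\mathbf B}}\Big(\sum_{U\in\mathbf U_{\mathbf B}}u\Big)\prod_{V\in\mathbf R_{\mathbf B}}\Pr(v\mid\mathbf{pa}_V),\qquad w(o)=\sum_{\mathbf A_{\mathbf B}\setminus\mathbf S}\ \prod_{V\in\mathbf A_{\mathbf B}\setminus\mathbf R_{\mathbf B}}\Pr(v\mid\mathbf{pa}_V),$$
where the outer sums range over assignments. The second expression is well defined by (3). Since $\mathbf A_{\mathbf B}$ is closed under ancestors, $\sum_ow(o)F_{\mathbf B}(o)$ is the expected sum of $\mathbf U_{\mathbf B}$. Let $h$ be the expected sum of the agent's other utility variables, none of which descends from $\mathbf B$. The listed properties can be read off these formulae. ∎

**Proof of Lemma 4.** List the blocks of $\mathcal L$ so that each $\mathbf B$ comes after all of $\mathcal P(\mathbf B)$. Starting from any admissible rules for $\mathcal L$, replace them by those of $\pi$, one block at a time in this order. When $\mathbf B$ is replaced, all other mechanisms in $\mathbf R_{\mathbf B}$ are as they were under $\pi$. By local optimality and Lemma 3, the replacement does not decrease $EU^i$. ∎

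**Proof of Proposition 1.** *Responses.* Fix a block $\mathbf B$ of agent $i$, and admissible rules $\tau$ for the other agents' decisions in $\mathbf R_{\mathbf B}$. A *completion* is a choice of admissible rules for $\mathcal P(\mathbf B)$ that is locally optimal at each of those blocks. By Lemma 2, this notion depends only on $\tau$. A completion is obtained by optimising the blocks in the order used for Lemma 4. Let $\beta_{\mathbf B}(\tau)$ be the set of admissible maximisers of $\Phi_{\mathbf B}$, given $\tau$ and a completion.

This set does not depend on the completion. To see this, give all variables outside $\mathbf R_{\mathbf B}$ uniform mechanisms, and write $\widetilde{EU}^i$ for the resulting payoff. As functions of $\pi_{\mathbf B}$, $\Phi_{\mathbf B}$ and $\widetilde{EU}^i$ have the same maximisers. By Lemmas 2 and 4, for every $\pi_{\mathbf B}$, every completion attains
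$$\max_{\sigma_{\mathcal P(\mathbf B)}}\widetilde{EU}^i(\pi_{\mathbf B},\sigma_{\mathcal P(\mathbf B)},\tau).$$
So $\beta_{\mathbf B}(\tau)$ is the set of maximisers of this expression, which is jointly continuous in $(\pi_{\mathbf B},\tau)$. Hence $\beta_{\mathbf B}$ has non-empty values and a closed graph. If $\mathbf B$ is a singleton, then $\Phi_{\mathbf B}$ is affine in $\pi_{\mathbf B}$, and so the values are convex.

*Fixed point.* The argument $\tau$ involves only in-neighbours of $\mathbf B$ in the block graph. Process the strongly connected components of that graph in topological order. If a component is a single block, choose any element of $\beta_{\mathbf B}$. Otherwise all its blocks are singletons, and Kakutani's theorem [1] gives a fixed point of the product of their correspondences.

We obtain $\pi$ with $\pi_{\mathbf B}\in\beta_{\mathbf B}(\pi)$ for all $\mathbf B$. By induction on $|\mathcal P(\mathbf B)|$, the rules $\pi_{\mathcal P(\mathbf B)}$ form a completion, and so $\pi$ is locally optimal at $\mathbf B$. If the block graph is acyclic, no fixed point is needed. We can then choose extreme maximisers throughout, because $\Phi_{\mathbf B}$ is affine in each row.

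*Subgames.* If the variable set $\mathbf V'$ of an $s$-subgame meets a block $\mathbf B$, then it contains $\mathbf R_{\mathbf B}$ and the blocks of $\mathcal P(\mathbf B)$. Up to additive constants in the payoffs, the subgame arises by replacing the mechanisms outside $\mathbf V'$ with point masses. Lemma 4, applied to each agent's blocks in $\mathbf V'$, shows that a profile that is locally optimal everywhere induces an NE there. ∎

### Section 4.2

**Proof of Lemma 5.** A link as in (i) gives a shorter cycle that still contains $D_\ell\rightsquigarrow D_1$, and so is bad.

For (ii), a link $D_j\rightsquigarrow D_k$ with $k\le m<j$ closes the cycle $D_k,\dots,D_j$. This cycle contains the cross link $D_m\rightsquigarrow D_{m+1}$, and $D_k$ has a partner. Minimality forces $(j,k)=(\ell,1)$.

For (iii), call a link *ascending* if its head is its top, and *descending* otherwise. Two links of the cycle with the same top are the ascending link into that vertex and the descending link out of it. They have the same owner exactly when the descending one joins partners. Suppose that no ordering has an unpaired link. Then, under every ordering, the links alternate between ascending and descending, and all descending links join partners.

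Fix an ordering. Let $F$ be the earliest decision on the cycle, and let $E'\rightsquigarrow E\rightsquigarrow F$ be the two links that precede it. Then $E$ and $F$ are partners. Also $E'\neq F$, because the cycle has a cross link.

If $F$ were not an ancestor of $E$, another ordering would put $E$ before $F$. By alternation, every link would be descending in one of the two orderings, so there would be no cross link. Hence $F$ is an ancestor of $E$. Now $E'$ has a directed path to $\mathbf U_E\subseteq\mathbf U_F$. This path lies after $F$ in the ordering, so it avoids $\mathbf{Fa}_F$. By (R2), $E'\in\mathrm{Rel}(F)$.

Walk backwards along the cycle from $E'$. If the current decision $X$ is relevant to $F$ but $X\rightsquigarrow F$ is not a link, then Lemma 1 makes the predecessor of $X$ relevant to $F$ too. We therefore find a link into $F$ no later than at the first decision with a different owner. This link closes a cycle that omits $E$, but retains $F$ and all the other agents' decisions on the original cycle. It is a shorter bad cycle, a contradiction. ∎

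**Proof of Lemma 6.** Fix the topological ordering. Let $e$ be a chosen link, with owner $i$, top $L$ and other endpoint $K$. We select a utility variable $U$ of agent $i$ that descends from $L$, as follows.

- *Type I: $i$ owns $L$.* Then $K\in\mathrm{Rel}(L)$, because either $L$ is the head of $e$ or the endpoints are partners. Choose $U\in\mathbf U_L$ that is d-connected to $M_K$ given $\mathbf{Fa}_L$.
- *Type II: $i$ does not own $L$.* Then $e$ is $L\rightsquigarrow K$. Choose $U\in\mathbf U_K$ that descends from $L$.

*Step 1: a utility term for $e$.* Let $\mathbf W$ be the ancestors of $U$ that come after $L$. Let $\mathbf Y$ be the parents of members of $\mathbf W\cup\{U\}$ that come before $L$. Each member of $\mathbf W$ has a child in $\mathbf W\cup\{U\}$. By decoding reports in reverse order, we can thus tell from $\mathbf{pa}_U$ whether all of $\mathbf W$ reported and, if so, recover $L$ and $\mathbf Y$.

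Put $s(1)=1$ and $s(\bar1)=-1$, and let $s$ vanish elsewhere. For any function $g$ of $\mathbf Y$, there is then a function of $\mathbf{Pa}_U$ that almost surely equals
$$s(L)\,g(\mathbf Y)\,\mathbb 1[\text{all of }\mathbf W\text{ report}]\Big/\prod_{V\in\mathbf W}q_V$$
under every $P_t$.

Write $I_L=\mathbb 1[\mathbf{Pa}_L=\mathbf 0]$. Each $V$ reports with probability $q_V$ in every context, and the mean of $s(L)$ given the earlier variables is $t_LI_L$. So this utility term has expectation
$$t_L\,G_e(t),\qquad\text{where } G_e(t)=\mathbb E_t[g(\mathbf Y)I_L].\tag{4}$$
Note that $G_e$ depends only on the coordinates of decisions before $L$.

*Step 2: choosing $g$.* Evaluating at $t=0$, define
$$\Delta_e=\begin{cases}\mathbb E_t[I_L]\,\partial_KG_e-G_e\,\partial_K\mathbb E_t[I_L]&\text{for type I},\\ \partial_KG_e&\text{for type II}.\end{cases}$$
For fixed $g$, this is a polynomial in $(p,q)$. We find a $g$ for which it is not the zero polynomial.

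Apply Meek's theorem to $\mathcal G$ with $M_K$ added. The two values of $M_K$ give two strictly positive binary networks on $\mathcal G$ that differ only at $K$. Let $g_d(\mathbf Y)$ be the probability that $U=1$, given $L=d$ and all variables before $L$. It is computed from the CPDs of $\mathbf W\cup\{U\}$, so it is the same in both networks. With $I_c=\mathbb 1[\mathbf{Pa}_L=c]$, we have
$$\Pr(U=1\mid c,d)=\frac{\mathbb E[g_dI_c]}{\mathbb E[I_c]},\qquad \Pr(U=1)=\sum_{c,d}\Pr(d\mid c)\,\mathbb E[g_dI_c].$$
For type I, the ratio differs between the two networks for some $(c,d)$. For type II, $K$ is an ancestor of $U$, so $\Pr(U=1)$ differs, and hence some $\mathbb E[g_dI_c]$ differs.

In either case, at some CPD on the segment between the two CPDs of $K$, the quantity in question has a non-zero partial derivative with respect to some entry $\Pr(K=1\mid c')$. The contexts $c$ and $c'$ agree on their common variables, since otherwise that entry would not occur. Relabel the binary values so that both contexts are all zeros, and take $g=g_d$.

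Now evaluate $\Delta_e$ at a boundary point with $q=0$, where $p$ follows this binary network. Here $p$ and $g$ ignore bars, and are extended arbitrarily to reports. The bits have the binary law, and the bars are independent fair coins. So, for $f\in\{1,g\}$,
$$\mathbb E_0[fI_L]=2^{-|\mathbf{Pa}_L|}\,\mathbb E[fI_c],\qquad \partial_K\mathbb E_t[fI_L]\big|_{t=0}=2^{-|(\mathbf{Pa}_K\cup\mathbf{Pa}_L)\setminus\{K\}|}\,\frac{\partial\,\mathbb E[fI_c]}{\partial\Pr(K=1\mid c')}.$$
Thus $\Delta_e$ is a positive multiple of the non-zero derivative just found.

*Step 3: combining the terms.* Choose $(p,q)$ in the open unit cube at which none of the finitely many polynomials $\Delta_e$ vanishes. For each link of type I, subtract the constant $G_e(0)/\mathbb E_0[I_L]$ from its $g$. Then $\partial_KG_e(0)\ne0$ for every chosen link, and $G_e(0)=0$ for those of type I. Let each utility variable be the weighted sum of the terms assigned to it, so that
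$$EU^i(t)=\sum_{e\text{ owned by }i}\lambda_e\,t_{L(e)}\,G_e(t).$$
Property (a) holds because only links of type II contribute linear terms, and their tops belong to other agents.

For (c), observe from (4) that $\lambda_e$ can occur in $J(f)$ only if $e$ and $f$ have the same owner and the same top. Moreover, $\lambda_f$ has a non-zero coefficient in $J(f)$. Choose the weights so that all these linear forms are non-zero. The weight of the unpaired link occurs in exactly one factor of the product around the cycle. We can therefore change it to make that product negative, avoiding the at most one value at which $J(D_0,D_1)$ vanishes.

For (b), first let $E\notin\mathrm{Rel}(D)$ with $E\neq D$. Regard all decisions except $D$ as chance variables, which does not alter $\mathrm{Rel}(D)$. Lemma 3 gives $\partial_DEU^i=w(\mathbf 0)\,\partial_DF_{\{D\}}(\mathbf 0)$. At $t=0$ the first factor is positive, so the second vanishes by (a). The second factor does not depend on $t_E$, and hence $J(E,D)=0$. If instead $E\rightsquigarrow D$ is an edge but not a link, then the owners agree and $D\notin\mathrm{Rel}(E)$, so $J(E,D)=J(D,E)=0$. Finally, $J(D,D)=0$ because payoffs are affine in each coordinate. ∎

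**Proof of Lemma 7.** Write $t_{D_j}=\delta x_j$, with $|x_j|\le\rho^j$ for $1\le j\le\ell$, and with $|x_0|\le\rho^{\ell+1}$ if $D_0$ is present. We fix a small $\rho>0$ and then let $\delta\to0$.

From $EU^i$, discard the monomials that contain no variable of agent $i$, and divide by $\delta^2$. This preserves best responses. By Lemma 6(a), the result converges uniformly to a quadratic form $Q^i$ with
$$\frac{\partial Q^i}{\partial x_j}=\sum_kJ(D_k,D_j)\,x_k\qquad\text{whenever $i$ owns $D_j$}.$$
If the box games had NEs for arbitrarily small $\delta$, then a limit point $x$ would be an NE for the payoffs $Q^i$. We show that no such $x$ exists.

Put $J_j=J(D_j,D_{j+1})$ for $1\le j<\ell$, and $J_\ell=J(D_\ell,D_1)$. For $j>m$, Lemmas 5(i) and 6(b) show that the derivative above is $J_{j-1}x_{j-1}+O(\rho^{j+1})$. For small $\rho$, this gives
$$|x_{j-1}|=\rho^{j-1}\ \Longrightarrow\ |x_j|=\rho^j\ \text{ and }\ J_{j-1}x_{j-1}x_j>0\qquad(j>m).\tag{5}$$

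*Case $m\ge2$.* By Lemmas 5(i), 5(ii) and 6(b), the terms of their owner's payoff that involve $x_1,\dots,x_m$ are exactly
$$J_\ell x_\ell x_1+\sum_{j=1}^{m-1}J_jx_jx_{j+1}.$$
The owner can maximise all of these terms at once, so a best response does so. Hence $|x_j|=\rho^j$ for $j\le m$, each term of the sum is positive, and $J_\ell x_\ell x_1\ge0$. By (5), $x_\ell\ne0$, so the last inequality is strict.

*Case $m=1$.* The terms of their owner's payoff that involve $x_0$ or $x_1$ are
$$J_\ell x_\ell x_1+x_0(J_0x_1+b),$$
where $J_0=J(D_0,D_1)\neq0$, and $b=O(\rho^2)$ depends only on $x_2,\dots,x_\ell$. Maximising over $x_0$ leaves
$$J_\ell x_\ell x_1+\rho^{\ell+1}|J_0x_1+b|.$$
This function of $x_1$ is convex, and for small $\rho$ it has a kink inside $(-\rho,\rho)$. It is therefore not constant, and is maximised only at endpoints. So $|x_1|=\rho$, and (5) gives $|x_\ell|=\rho^\ell$. The derivative of the owner's payoff in $x_1$ is $J_\ell x_\ell+O(\rho^{\ell+1})$, which forces $J_\ell x_\ell x_1>0$.

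In both cases, all $\ell$ terms $J_1x_1x_2,\dots,J_\ell x_\ell x_1$ are positive. Their product is $\prod_{j=1}^{\ell}J_j\prod_{j=1}^{\ell}x_j^2$, which is negative by Lemma 6(c). This is a contradiction. ∎

**Proof of Lemma 8.** We begin with lower bounds that may be zero. Set $\epsilon_D(d\mid c)=P_0(d\mid c)$, except that $r_D$ is subtracted when $D\in\mathbf Z$, $c=\mathbf 0$ and $d\in\{0,1\}$. The only freedom left is to place a mass $2r_D$ in context $\mathbf 0$ of each $D\in\mathbf Z$. This context has positive probability under every admissible profile, because every non-utility variable takes the value $0$ with positive probability in every context.

Call a rule *proper* if any free mass is placed on $\{0,1\}$. The proper profiles are exactly those of the box game.

*Enforcing proper rules.* For each $D\in\mathbf Z$, fix a directed path from $D$ to some $U\in\mathbf U_D$. Subtract a penalty $\kappa_D$ from $U$ whenever decoding reports backwards along this path yields a value for $D$ outside $\{0,1\}$.

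Under $P_0$ or a proper rule, and in every context, a variable $V$ reports with probability $q_V$, reports only truthfully, and lies outside $\{0,1\}$ with probability $(1+q_V)/2$. So if all rules after $D$ are proper, its penalty has probability $\alpha_D\Pr(D\notin\{0,1\})$, where $\alpha_D>0$ is the product of the $q_V$ over the interior of the path. If the rule at $D$ is proper too, this probability is a constant.

Suppose that $D$ is the latest decision with an improper rule, and that it misplaces a mass $\mu>0$. Move this mass to action $0$, and put $\nu=\mu\Pr(\mathbf{Pa}_D=\mathbf 0)>0$. The effects on the owner's payoff are as follows.

- The expected penalty for $D$ falls by $\nu\alpha_D\kappa_D$.
- The expected penalties for later decisions do not change.
- The joint law changes by at most $\nu$ in total variation. So the remaining terms change by at most $\nu(H+\sum_{E\text{ before }D}\kappa_E)$, where $H$ bounds the range of each agent's original total utility.

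Choose the penalties in topological order, each large enough that this deviation is strictly profitable. Every NE is then proper. The expected penalties are constant on proper profiles, so every NE is an NE of the box game. An extreme NE gives a vertex of the box.

*Making the bounds positive.* Put $\epsilon^\eta_D=(1-\eta)\epsilon_D+\eta/|\mathrm{dom}(D)|$. For $\eta\in(0,1)$, this defines a perturbed MAID. Its admissible rows are
$$\epsilon^\eta_D(\cdot\mid c)+\Big(1-\sum_d\epsilon_D^\eta(d\mid c)\Big)\sigma_D(\cdot\mid c),$$
with $\sigma$ unrestricted, and pure $\sigma$ give the extreme rows. Payoffs are jointly continuous in $(\sigma,\eta)$. If NEs, or extreme NEs, existed along a sequence $\eta\to0$, compactness would give one at $\eta=0$. So every sufficiently small $\eta>0$ gives the required game. ∎

### Theorems 1 and 2

**Proof of Theorem 1.** Proposition 1 gives (a)⇒(b), and (b)⇒(c) is immediate. If (a) fails, then Lemmas 5–7 give a box game without an NE. Each of its decisions has an incoming relevance edge, and so has $\mathbf U_D\neq\varnothing$. Lemma 8 then shows that (c) fails.

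For the last claim, take $k$ large and set every lower bound to $1/k$. Let $\pi_k$ be locally optimal at every block of this perturbed MAID, and pass to a subsequence with $\pi_k\to\pi$. Each $\pi_k$ is an NE, so $\pi$ is a THPE. Every unrestricted rule is a limit of rules that are admissible for these bounds, and each $\Phi_{\mathbf B}$ is continuous. Hence $\pi$ is locally optimal at every block of the original MAID, and is an SPE by Proposition 1. ∎

**Proof of Theorem 2.** Proposition 1 gives (a)⇒(b), and (b)⇒(c) is immediate. Suppose that the block graph has a cycle. If adequate recall fails, then (c) fails by Theorem 1.

Otherwise, a shortest cycle of the block graph consists of single decisions $D_1,\dots,D_\ell$, with no further links among them. All its links are cross links, so all are unpaired. Apply Lemma 6, take all radii equal to $\delta$, and let $\delta\to0$ as in the proof of Lemma 7. In the limit game, the derivative of the owner's payoff in $x_j$ is $J_{j-1}x_{j-1}$, with indices modulo $\ell$. An NE at a vertex would make every $J_{j-1}x_{j-1}x_j$ positive, contradicting $\prod_jJ_j<0$. So for small $\delta$ the box game has no NE at a vertex, and Lemma 8 shows that (c) fails. ∎

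### Section 5

**Proof of Corollary 1.** By Theorem 1, it suffices to turn a perturbed MAID without an NE into an ordinary MAID on the same graph without an NE.

Suppose that $D$ has noisy execution. Remove its constraints, and let its child simulate them. In context $c$, the child replaces the action by $d$ with probability $\epsilon_D(d\mid c)$, keeps it with the remaining probability, and then applies its old CPD. Since $D$ has no other child, this merely reparameterises the admissible rules.

Each remaining decision $D$ has a private type. Remove its constraints, and append an independent *seed* to $T_D$. For each old context $c$, the seed orders action $d$ with probability $\epsilon_D(d\mid c)$, and otherwise gives no order. The utility variable that sees $\mathbf{Fa}_D$ imposes a fine for disobedience, larger than the range of the owner's old total utility. Nothing else reads the seed.

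Suppose that this MAID has an NE. If an agent disobeyed with positive probability, they could switch to obeying all orders while otherwise acting as before. Couple the two plays until the agent's first disobedience. The switch gains strictly when a disobedience occurs, and changes nothing otherwise. So, almost surely, nobody disobeys.

Average each rule over its seed to obtain a profile $\pi$. This preserves the law of the old variables, and $\pi$ meets the lower bounds in every context of positive probability. The bounds are positive, and no decision with noisy execution is observed directly. By induction along a topological ordering, every context that some profile can reach therefore has positive probability under $\pi$. The other contexts never affect payoffs, so we may make $\pi$ admissible there.

Every admissible deviation from $\pi$ can be implemented obediently, with the same payoff. Hence $\pi$ gives an NE of the perturbed MAID, a contradiction. ∎

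**Proof of Corollary 2.** Form $\mathcal G^+$ as follows. Turn each decision $D$ into a chance variable, and give it a new parent $D^+$. The variable $D^+$ is a decision of the same owner, whose parents are the old $\mathbf{Pa}_D$. Every decision of $\mathcal G^+$ has noisy execution. By Corollary 1, it remains to check that the relevance graph is unchanged. Below, families of old variables are taken in $\mathcal G$.

We have $\mathbf U_{D^+}=\mathbf U_D$, and may assume that this set is non-empty. The new moral graph is the old one together with a vertex $E^+$, adjacent to the clique $\mathbf{Fa}_E$, for each old decision $E\in\mathbf A_D$. These vertices create no new connections between old ones.

Deleting $\mathbf{Fa}_{D^+}$ in place of $\mathbf{Fa}_D$ restores the vertex $D$. By (R1) and (R2), its old neighbours all lie in $\mathbf C_D\cup\mathbf{Pa}_D$. So the old variables in $\mathbf C_{D^+}$ are exactly $\mathbf C_D\cup\{D\}$.

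For $E\ne D$, (1) now shows that $E^+\in\mathrm{Rel}(D^+)$ if and only if $E\in\mathbf A_D$ and $\mathbf{Fa}_E$ meets $\mathbf C_D\cup\{D\}$. A child of $D$ in $\mathbf A_D$ already lies in $\mathbf C_D$, so this is equivalent to $E\in\mathrm{Rel}(D)$. ∎

## B A Further Example

**Example 2.** *Agent 1 has two parentless decisions, $A$ and $B$. Agent 2 has one decision $C$, which observes only $A$. Each agent has one utility variable, with parents $A,B,C$.*

The block graph is $\{A,B\}\rightleftarrows\{C\}$, so some perturbed MAID on this graph has no NE. Nevertheless, every ordinary MAID on it has one.

Let $v(a)=\min_\gamma\max_bEU^1(a,b,\gamma)$, where $\gamma$ ranges over distributions on $\mathrm{dom}(C)$, and let $a^*$ maximise $v$. Agent 1 plays $a^*$. The rule for $B$ and the row of $C$ in context $a^*$ form an NE of the bimatrix game with $A=a^*$. After any other $a$, agent 2 plays a distribution that attains the minimum in $v(a)$.

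Agent 1 receives at least $v(a^*)$, while any deviation to another $a$ yields at most $v(a)\le v(a^*)$. Neither agent gains by deviating while $A=a^*$, so this profile is an NE. It relies on threats in contexts that never occur, which a perturbation would put to the test.
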